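# THE MODIFIED ISHIKAWA METHOD FOR NONEXPANSIVE MAPPINGS WITHOUT FIXED POINTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the modified Ishikawa process of Shang, Qin and Su does when the nonexpansive mapping $T$ has no fixed point. Suppose, for instance, that the contraction in the process is bounded, that the weights $\beta_n\in(0,1)$ and $\gamma_n\in(0,1]$ are constant, and that $\alpha_n\to0$ with $1/\alpha_{n+1}-1/\alpha_n\to\theta<\infty$. Then $\alpha_nx_n$ converges strongly. The normalized Ishikawa step converges to the point $d$ that minimizes $\langle(\theta I+A)^{-1}d,d\rangle$ over the closure of the range of $I-T$, where $A$ is the strongly positive operator of the process. The residuals $x_n-Tx_n$ approach an explicit disc through $d$, and every nonempty compact connected subset of this disc is their cluster set for some $T$. Hence the residuals converge for every $T$ if and only if the inner step is absent or $A$ is a multiple of the identity. We also find the best constant comparing them with the minimal displacement of $T$.

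*Mathematics subject classification (2020):* 47H09, 47H05, 47J26.

*Key words and phrases:* Nonexpansive mapping, Ishikawa iteration, strongly positive operator, minimal displacement vector.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in H$. Its fixed point set $F(T)$ is allowed to be empty. Throughout, $f:H\to H$ is a contraction with constant $\alpha\in(0,1)$, $A$ is a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ satisfies
$$\kappa:=\bar\gamma-\gamma\alpha>0 .$$

When $F(T)\ne\emptyset$, the viscosity method of Marino and Xu [8] approximates the point $q\in F(T)$ such that $\langle Aq-\gamma f(q),x-q\rangle\ge0$ for all $x\in F(T)$. Shang, Qin and Su [11] combined that method with Ishikawa's two steps:
$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n .\end{cases}\tag{1.1}$$
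Under conditions on the three control sequences, they obtained strong convergence to the same point $q$. Thus neither the step sizes $\alpha_n$ nor the inner step $z_n$ affects the limit. (We work on all of $H$ because the last line of (1.1) need not preserve a smaller convex set.)

In applications $F(T)$ describes constraints, and one often does not know beforehand whether they are consistent. Put
$$R=I-T,\qquad D=\overline{R(H)} .$$
The set $D$ is convex, and its element $v$ of least norm is called the minimal displacement vector. Pazy [10] proved that $T^nx/n\to-v$. Baillon, Bruck and Reich [1] proved that $T^nx-T^{n+1}x\to v$ when $T$ is averaged. Kohlberg and Neyman [6] showed that the same vector governs the fixed points of discounted mappings. Park and Ryu [9] treated the Mann and Halpern iterations. For the optimized Halpern method they showed that, if $v\in R(H)$, the residuals tend to $v$ at the rate $1/n$ up to a logarithmic factor. See [5] for recent work on inconsistent splitting methods.

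We ask what (1.1) computes when $F(T)=\emptyset$. We use the following conditions.

(H1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\theta_n:=1/\alpha_{n+1}-1/\alpha_n\to\theta\in[0,\infty)$.

(H2) $\beta_n,\gamma_n\in[0,1]$, $1-\beta_n=b+o(\sqrt{\alpha_n})$ and $1-\gamma_n=c+o(\sqrt{\alpha_n})$, where $0<b<1$ and $0\le c<1$.

(H3) $f_\infty(w):=\lim_{t\to\infty}f(tw)/t$ exists in norm for every $w\in H$.

(H4) Either $\theta=0$, or $f_\infty$ is linear and $\|f(x)-f_\infty(x)\|=o(\|x\|^{1/2})$ as $\|x\|\to\infty$.

Condition (H1) implies $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. For $\alpha_n=a/(n+n_0)^r$ it holds with $\theta=0$ if $0<r<1$, and with $\theta=1/a$ if $r=1$. The case $\theta=0$ is the condition of Lions [7]. All constant weights allowed in [11] satisfy (H2). Bounded contractions and affine contractions satisfy (H3) and (H4). We do not treat $\theta=\infty$, or contractions that fail (H3).

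Put $s=b(1+c)$. By Lemma 1.3 below, exactly one pair $(u,d)\in H\times D$ satisfies
$$\theta u+Au-\gamma f_\infty(u)+sd=0,\qquad \langle u,e-d\rangle\le0\quad(e\in D).\tag{1.2}$$
Let $Q$ be the orthogonal projection onto $u^\perp$, let $\rho=c/(1-c)$, and define the disc
$$E=d+\{e\in u^\perp:\ \|e-\rho Qd\|\le\rho\|Qd\|\}.\tag{1.3}$$

Some special cases explain these objects. If $f_\infty=0$, then (1.2) says that
$$d=\operatorname*{argmin}_{e\in D}\,\langle(\theta I+A)^{-1}e,e\rangle,\qquad u=-s(\theta I+A)^{-1}d .\tag{1.4}$$
If in addition $A$ is a multiple of $I$, then $d=v$ and $E=\{v\}$, which is the classical answer. If $c=0$, so that the inner step disappears in the limit, then $E=\{d\}$ for every $A$.

We shall prove that $\alpha_nx_n\to u$, that $x_n-y_n\to sd$, and that $E$ is exactly the region in which the residuals can accumulate. For $f_\infty=0$, a nondegenerate disc needs both of the ingredients combined in [11], namely a nonscalar $A$ and the inner step. The weight $A^{-1}$ can be anticipated from the implicit equation $Rx+tAx=0$, which reduces to the case $A=I$ by a change of inner product. That reduction does not apply to (1.1), since $T$ need not be nonexpansive in the new norm, and it predicts neither $\theta$ nor the disc. To our knowledge the results below are new.

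Nonexpansiveness of $T$ is equivalent to
$$2\langle Rx-Rx',x-x'\rangle\ge\|Rx-Rx'\|^2\qquad(x,x'\in H).\tag{1.5}$$
Standard facts on monotone operators and the demiclosedness principle can be found in [2].

**LEMMA 1.1.** (Pazy [10]). *If $U:H\to H$ is nonexpansive, then the closure of $(I-U)(H)$ is convex.*

**LEMMA 1.2.** (Xu [12]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\varepsilon_n$ for large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\varepsilon_n\to0$. Then $a_n\to0$.*

**LEMMA 1.3.** *Under (H3), problem (1.2) has exactly one solution. It is $(0,0)$ if $0\in D$. Otherwise $\langle u,d\rangle<0$.*

*Proof.* The mapping $M=\theta I+A-\gamma f_\infty$ is Lipschitz and strongly monotone, and $M(0)=0$. Hence it is bijective, and $N(e)=-M^{-1}(-se)$ is also Lipschitz and strongly monotone. Problem (1.2) says that $u=-N(d)$ and that $\langle N(d),e-d\rangle\ge0$ for $e\in D$. This variational inequality has a unique solution $d\in D$, which is $0$ if $0\in D$. If $d\neq0$, then $u\neq0$ and $s\langle u,d\rangle=-\langle M(u),u\rangle<0$. $\square$

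Define
$$Bx=b\bigl(x-T(x-cRx)\bigr)=b\bigl(cRx+R(x-cRx)\bigr).$$
The proof of part (c) below follows an idea of Brezis and Haraux [4]; compare the range formulas of Bauschke and Moursi [3].

**LEMMA 1.4.** *For all $x,x'\in H$:*

(a) $2\langle Bx-Bx',x-x'\rangle\ge b^{-1}\|Bx-Bx'\|^2+bc(1-c)\|Rx-Rx'\|^2$;

(b) $b(1-c)\|Rx\|\le\|Bx\|$;

(c) $\overline{B(H)}=sD$.

*Proof.* Put $Ux=T((1-c)x+cTx)=x-b^{-1}Bx$. Then
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-c(1-c)\|Rx-Rx'\|^2,$$
and expanding the left side gives (a). Part (b) follows from
$$\|Rx\|\le\|x-Ux\|+\|Ux-Tx\|\le b^{-1}\|Bx\|+c\|Rx\|.$$

Since $D$ is convex, $B(H)\subset sD$. Conversely, fix $\xi\in H$ and put $h=Rx-R\xi$ and $h'=R(x-cRx)-R\xi$. By (1.5),
$$2\langle h,x-\xi\rangle\ge\|h\|^2,\qquad 2\langle h',x-\xi-cR\xi\rangle\ge\|h'\|^2+2c\langle h,h'\rangle .$$
Adding $c$ times the first inequality to the second gives
$$2\langle ch+h',x\rangle\ge c\bigl(\|h+h'\|^2+2\langle h+h',\xi\rangle\bigr)+(1-c)\|h'\|^2+2\langle h',(1-c)\xi+cR\xi\rangle .$$
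The right side is bounded below independently of $x$, and $b(ch+h')=Bx-sR\xi$. Taking $x=tw$ and letting $t\to\infty$, we get $\sup_x\langle Bx,w\rangle\ge\langle sR\xi,w\rangle$ for every $w$. The set $\overline{B(H)}$ is convex by Lemma 1.1, so it contains $sR\xi$. $\square$

## 2. Main results

**THEOREM 2.1.** *Let $T:H\to H$ be nonexpansive, let (H1)–(H3) hold, and let $\{x_n\}$ be generated by (1.1) from any $x_0\in H$. Let $u,d,E$ be given by (1.2) and (1.3). Then*

(i) *$\alpha_nx_n\to u$ strongly.*

*If (H4) also holds, then*

(ii) *$Bx_n\to sd$, $x_n-y_n\to sd$ and $x_{n+1}-x_n\to\theta u$ strongly;*

(iii) *$\operatorname{dist}(Rx_n,E)\to0$ and $Rx_{n+1}-Rx_n\to0$. In particular, if $\dim H<\infty$, the cluster set of $\{x_n-Tx_n\}$ is a nonempty compact connected subset of $E$.*

*Proof.* We write $o(X_n)$ for a scalar or vector whose norm is at most $\varepsilon_nX_n$, with $\varepsilon_n\to0$.

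If $\theta>0$ and (H4) holds, let $G=A-\gamma f_\infty$, which is linear. In all other cases let $G=A-\gamma f$. The mappings $G$ and $G_n(w)=\alpha_nG(w/\alpha_n)$ are $\kappa$-strongly monotone and have a common Lipschitz constant. Put
$$p=sd,\qquad u_n=\alpha_nx_n,\qquad q_n=Bx_n-p,\qquad g_n=\alpha_nG(x_n)=G_n(u_n).$$
By (H3), (1.2) and Lemma 1.4(c),
$$G_n(u)\to-p-\theta u,\qquad\langle q_n,u\rangle\le0 .\tag{2.1}$$
The iteration can be written as
$$x_{n+1}-x_n=-q_n-p-g_n+r_n,\tag{2.2}$$
where
$$r_n=\bigl(Bx_n-(x_n-y_n)\bigr)+\alpha_nA(x_n-y_n)+\alpha_n\bigl(G(x_n)-Ax_n+\gamma f(x_n)\bigr).$$
By (H2) and Lemma 1.4(b),
$$\|Bx_n-(x_n-y_n)\|\le\bigl(2|1-\beta_n-b|+|1-\gamma_n-c|\bigr)\|Rx_n\|=o(\sqrt{\alpha_n})\|Bx_n\| .\tag{2.3}$$
The last term of $r_n$ is either $0$ or $\alpha_n\gamma(f-f_\infty)(x_n)$. In the second case (H4) gives $\|(f-f_\infty)(x)\|\le C_\varepsilon+\varepsilon\|x\|^{1/2}$ for every $\varepsilon>0$. So in both cases
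$$r_n=o\bigl(\sqrt{\alpha_n}\,(1+\|q_n\|+\|u_n\|)\bigr).\tag{2.4}$$

*First we prove (i).* Put $w_n=u_n-u$ and $Z_n=1+\|w_n\|^2+\alpha_n\|q_n\|^2$. Since $\alpha_{n+1}/\alpha_n=1-\alpha_{n+1}\theta_n$, equation (2.2) gives
$$w_{n+1}=w_n-\alpha_{n+1}(q_n+h_n),\qquad h_n=\theta_nu_n+g_n+p-r_n .$$
By (2.1) and (2.4), $h_n=\theta_nw_n+G_n(u_n)-G_n(u)+o(\sqrt{Z_n})$. Therefore $h_n=O(\sqrt{Z_n})$, and
$$\langle h_n,w_n\rangle\ge\kappa\|w_n\|^2-o(Z_n),\qquad \alpha_{n+1}\|q_n+h_n\|^2=\alpha_n\|q_n\|^2+o(Z_n).\tag{2.5}$$

Fix $\mu$ with $1<\mu<1/b$. Given $\varepsilon>0$, Lemma 1.4(c) provides $\xi$ with $\|B\xi-p\|\le\varepsilon$. By Lemma 1.4(a), for every $x$,
$$\begin{aligned}2\langle Bx-p,x\rangle&\ge b^{-1}\|Bx-B\xi\|^2-2\|\xi\|\,\|Bx-B\xi\|-2\varepsilon\|x\|\\&\ge\mu\|Bx-p\|^2-2\varepsilon\|x\|-C_\varepsilon',\end{aligned}$$
with $C_\varepsilon'$ independent of $x$. Take $x=x_n$, multiply by $\alpha_n$, and use $\langle q_n,u\rangle\le0$. As $\varepsilon$ is arbitrary,
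$$2\langle q_n,w_n\rangle\ge\mu\alpha_n\|q_n\|^2-o(Z_n).\tag{2.6}$$
Combining (2.5) and (2.6), we obtain for large $n$
$$\begin{aligned}\|w_{n+1}\|^2&\le\|w_n\|^2-\alpha_{n+1}\bigl(2\kappa\|w_n\|^2+(\mu-1)\alpha_n\|q_n\|^2-o(Z_n)\bigr)\\&\le(1-\kappa\alpha_{n+1})\|w_n\|^2+o(\alpha_{n+1}).\end{aligned}$$
Lemma 1.2 now gives (i).

*Next we assume (H4) and prove (ii).* Put $k_n=p+g_n$, $\Delta_n=x_{n+1}-x_n$ and $Y_n=1+\|q_n\|^2$. By (i), (2.1), (2.2) and (2.4),
$$k_n\to-\theta u,\qquad r_n=o(\sqrt{\alpha_nY_n}),\qquad\Delta_n-\theta u=-q_n+o(\sqrt{Y_n}).\tag{2.7}$$
Moreover $k_{n+1}-k_n=\alpha_{n+1}m_n$, where
$$m_n=G(x_{n+1})-G(x_n)-\theta_ng_n=O(\sqrt{Y_n}).$$
We claim that
$$\langle q_n,m_n\rangle\le-\kappa\|q_n\|^2+o(Y_n).\tag{2.8}$$
If $\theta=0$, then $\theta_ng_n\to0$, and (2.7) gives
$$\langle q_n,m_n\rangle=-\langle\Delta_n,G(x_{n+1})-G(x_n)\rangle+o(Y_n).$$
So (2.8) follows from strong monotonicity and (2.7). If $\theta>0$, then $G$ is linear and $g_n\to Gu$. Hence $m_n=G(\Delta_n-\theta u)+o(1)=-Gq_n+o(\sqrt{Y_n})$, and (2.8) follows again.

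Now put
$$V_n=\|q_n\|^2+2\langle q_n,k_n\rangle,\qquad j_n=q_{n+1}-q_n .$$
Lemma 1.4(a) and (2.2) give $2\langle j_n,-q_n-k_n+r_n\rangle\ge b^{-1}\|j_n\|^2$. Consequently
$$\begin{aligned}V_{n+1}-V_n&=\|j_n\|^2+2\langle j_n,q_n+k_n\rangle+2\alpha_{n+1}\langle q_n+j_n,m_n\rangle\\&\le-\frac{1-b}{b}\|j_n\|^2+2\langle j_n,r_n+\alpha_{n+1}m_n\rangle+2\alpha_{n+1}\langle q_n,m_n\rangle .\end{aligned}\tag{2.9}$$
The first two terms of the last line add up to at most $\frac b{1-b}\|r_n+\alpha_{n+1}m_n\|^2=o(\alpha_nY_n)$. By (2.8), for large $n$,
$$V_{n+1}-V_n\le\alpha_{n+1}\bigl(-\kappa\|q_n\|^2+o(1)\bigr).$$

Let $\varepsilon>0$. Since $\{k_n\}$ is bounded, there is $\eta>0$ such that $V_n\ge\varepsilon$ implies $\|q_n\|\ge\eta$. Thus, for large $n$, the inequality $V_n\ge\varepsilon$ implies $V_{n+1}\le V_n-\kappa\eta^2\alpha_{n+1}/2$, while $V_n<\varepsilon$ implies $V_{n+1}<2\varepsilon$. As $\sum\alpha_n=\infty$, eventually $V_n<2\varepsilon$. Hence $\limsup V_n\le0$. On the other hand, (2.1) gives
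$$V_n\ge\|q_n\|^2+2\langle q_n,k_n+\theta u\rangle\ge\tfrac12\|q_n\|^2-2\|k_n+\theta u\|^2 .$$
Therefore $q_n\to0$. The rest of (ii) follows from (2.3) and (2.7).

*Finally we prove (iii).* Put $e_n=Rx_n-d$ and $e_n'=R(x_n-cRx_n)-d$. By (ii) and Lemma 1.4(b), $\{e_n\}$ is bounded and $ce_n+e_n'\to0$. If $c=0$, then $e_n=e_n'\to0$ and we are done.

Let $c>0$. Both $\langle u,e_n\rangle$ and $\langle u,e_n'\rangle$ are nonpositive by (1.2), so $\langle u,e_n\rangle\to0$. Hence $e_n-Qe_n\to0$. Apply (1.5) to $x_n$ and $x_n-cRx_n$, and use $e_n-e_n'=(1+c)e_n+o(1)$. This gives
$$(1+c)\|e_n\|^2\le2c\langle e_n,d+e_n\rangle+o(1),$$
that is, $\|e_n\|^2\le2\rho\langle e_n,d\rangle+o(1)$. It follows that
$$\|Qe_n-\rho Qd\|^2\le\rho^2\|Qd\|^2+o(1),$$
so $\operatorname{dist}(Rx_n,E)\to0$. By (1.5) and (ii),
$$\|e_{n+1}-e_n\|^2\le2\langle e_{n+1}-e_n,\Delta_n\rangle=2\theta\langle e_{n+1}-e_n,u\rangle+o(1)\to0 .$$
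In finite dimensions, a bounded sequence whose increments tend to zero has a nonempty compact connected cluster set. $\square$

The next theorem shows that (iii) cannot be improved. In finite dimensions the two theorems describe all possible cluster sets.

**THEOREM 2.2.** *Let $A,f,\gamma$ and the control sequences be given, and let (H1)–(H4) hold. Take any $d\ne0$, define $u$ by the equation in (1.2), and define $E$ by (1.3). Let $\Omega$ be a nonempty, closed, connected and separable subset of $E$. Then there is a nonexpansive $T:H\to H$ with*
$$D=\{e:\langle u,e-d\rangle\le0\}$$
*such that, for every $x_0$, the set of strong cluster points of $\{x_n-Tx_n\}$ is $\Omega$.*

*Proof.* Put $\nu=u/\|u\|$, $\delta=\langle d,\nu\rangle$ and $d'=Qd$. Write points of $H$ as $t\nu+\zeta$ with $\zeta\in u^\perp$.

There is a $1$-Lipschitz path $\omega:[0,\infty)\to E$ whose cluster set at infinity is $\Omega$. To construct it, fix a dense sequence in $\Omega$. At stage $j$, use connectedness to choose a finite chain in $\Omega$, with steps at most $1/j$, that starts at the current point and visits the first $j$ terms of the sequence. Follow the corresponding polygon at unit speed, and then rest for unit time. This polygon lies in the convex set $E$ and within $1/j$ of $\Omega$.

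For $t\ge1$ put
$$e(t)=\omega(\log t)-d,\qquad\psi(t)=cd'-e(t),\qquad L=\sup_t\|\psi(t)\|<\infty .$$
The inequality defining $E$ is equivalent to $\|cd'-e\|\le c\|d'+e\|$. Hence
$$\|\psi(t)\|\le c\|d'+e(t)\| .\tag{2.10}$$
For $r\ge0$, let $\Phi(w,r)$ be $w$ minus its projection onto the ball of radius $r$ about $0$. This mapping is $1$-Lipschitz in each variable, and $\|\Phi(w,r)\|=\max\{\|w\|-r,0\}$.

Put $\lambda(t)=1-t^{-1/2}$ and $t_*=(1+L)^8$. For $t\ge t_*$ define
$$T(t\nu+\zeta)=(t-\delta+4t^{-1/4})\nu-(1+c)d'+\lambda(t)\,\Phi(\psi(t),\|\zeta\|).$$
For $t<t_*$ put $T(t\nu+\zeta)=T(t_*\nu+\zeta)$.

*The mapping $T$ is nonexpansive.* It suffices to consider a segment in the half-space $t\ge t_*$, traversed with velocity $\dot t\nu+\dot\zeta$. Its image is a Lipschitz curve. The squared speed of the $\nu$-component is at most $(1-t^{-5/4})\dot t^2$. Almost everywhere, the speed of the $u^\perp$-component is at most
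$$\lambda(t)\|\dot\zeta\|+(1+L)|\dot t|/t .$$
Since $1-\lambda(t)^2\ge t^{-1/2}$, the Cauchy–Schwarz inequality bounds its square by
$$\|\dot\zeta\|^2+(1+L)^2t^{-3/2}\dot t^2\le\|\dot\zeta\|^2+t^{-5/4}\dot t^2 .$$
So the total squared speed is at most $\|\dot\zeta\|^2+\dot t^2$.

*The set $D$ is the stated half-space.* The $\nu$-component of $R(t\nu+\zeta)$ depends only on $t$, and its range is $(-\infty,\delta)$. For fixed $t$, the mapping $\zeta\mapsto QT(t\nu+\zeta)$ is a strict contraction of $u^\perp$. Hence $\zeta\mapsto QR(t\nu+\zeta)$ maps onto $u^\perp$. This identifies $D$, and shows that $(u,d)$ solves (1.2) for $T$.

*The residuals follow $\omega$.* As $t\to\infty$,
$$R(t\nu)=\delta\nu+(1+c)d'-\psi(t)+o(1)=d+e(t)+o(1).\tag{2.11}$$
Thus $t\nu-cR(t\nu)=t'\nu+\zeta'$, where $t'=t+O(1)$ and $\zeta'=-c(d'+e(t))+o(1)$. Since $\psi(t')-\psi(t)\to0$, inequality (2.10) gives $\Phi(\psi(t'),\|\zeta'\|)\to0$. Therefore
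$$R(t'\nu+\zeta')=\delta\nu+\zeta'+(1+c)d'+o(1)=d-ce(t)+o(1),$$
and so $B(t\nu)\to sd$.

Let $\{x_n\}$ be any sequence generated by (1.1). If $c=0$, then $\Omega=E=\{d\}$ and Theorem 2.1 finishes the proof. Let $c>0$ and put $t_n=\langle x_n,\nu\rangle$. By Theorem 2.1, $\alpha_nt_n\to\|u\|$, $Bx_n\to sd$, and $\{Rx_n\}$ is bounded. As $QT$ is bounded, so is $Qx_n=QRx_n+QTx_n$. Lemma 1.4(a) now gives
$$bc(1-c)\|Rx_n-R(t_n\nu)\|^2\le2\|Bx_n-B(t_n\nu)\|\,\|Qx_n\|\to0 .$$
By (2.11), $Rx_n-\omega(\log t_n)\to0$. Since $\log t_n\to\infty$ and $\log t_{n+1}-\log t_n\to0$, the cluster set of $\{Rx_n\}$ is $\Omega$. $\square$

Without the inner step, the method of Theorem 2.1 also gives a rate, with no logarithmic factor.

**THEOREM 2.3.** *Let $f$ be affine, $\gamma_n\equiv1$, $\beta_n\equiv1-b\in(0,1)$ and $\alpha_n=a/(n+n_0)$, where $n_0>a>1/\kappa$. If $d\in R(H)$, then $\{x_n-u/\alpha_n\}$ is bounded and*
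$$\|x_n-Tx_n-d\|=O(1/n).$$

*Proof.* Here $B=bR$, $\theta_n\equiv\theta=1/a$, and $G=A-\gamma f_\infty$ is linear. We keep the notation $p,q_n,j_n,\Delta_n$. Choose $\xi$ with $B\xi=p$ and put $\xi_n=\xi+u/\alpha_n$. Since $\langle B\xi_n-p,u\rangle\le0$, Lemma 1.4(a) gives $B\xi_n=p$.

By (1.2), the $n$th step of (1.1) therefore sends $\xi_n$ to $\xi_{n+1}+O(\alpha_n)$. For large $n$ this step is $(1-\kappa\alpha_n)$-Lipschitz, because $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$. Hence $\{x_n-\xi_n\}$ and $\{q_n\}$ are bounded. From $\langle q_n,x_n-\xi\rangle\ge0$ and (2.1) we get
$$0\le-\langle q_n,u\rangle\le\alpha_n\langle q_n,x_n-\xi_n\rangle=O(\alpha_n)\|q_n\| .$$

Now take $g_n=\alpha_n(Ay_n-\gamma f(x_n))$, so that (2.2) holds with $r_n=0$. With this choice put $k_n=p+g_n$ and $m_n=(k_{n+1}-k_n)/\alpha_{n+1}$, and define $V_n$ as before. Inequality (2.9) remains valid. We have $g_n=Gu+O(\alpha_n)$ and $k_n=-\theta u+O(\alpha_n)$. Consequently
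$$V_n=\|q_n\|^2+O(\alpha_n)\|q_n\|,\qquad m_n=G\Delta_n-Aj_n-\theta g_n=-Gq_n-Aj_n+O(\alpha_n).$$
Substitute this in (2.9) and absorb the terms containing $j_n$ by Young's inequality. The result is
$$V_{n+1}-V_n\le-2\kappa\alpha_{n+1}\|q_n\|^2+O(\alpha_n^2)\|q_n\|+O(\alpha_n^4).$$
Fix $\kappa'\in(1/a,\kappa)$. Another use of Young's inequality gives
$$V_{n+1}\le(1-2\kappa'\alpha_{n+1})V_n+O(n^{-3}).$$
Since $2\kappa'a>2$, induction yields $V_n\le Cn^{-2}$. Finally $\|q_n\|^2\le2V_n+O(\alpha_n^2)$, and $q_n=b(Rx_n-d)$. $\square$

In the two corollaries we assume (H1), (H2) and $\|f(x)\|=o(\|x\|^{1/2})$. This includes every bounded $f$. Then (H3) and (H4) hold with $f_\infty=0$, and $d$ is given by (1.4).

**COROLLARY 2.4.** *Under these assumptions:*

(a) *If $F(T)=\emptyset$, then $\|x_n\|\to\infty$.*

(b) *The sequence $\{x_n-Tx_n\}$ converges strongly for every nonexpansive $T:H\to H$ and every $x_0$ if and only if $c=0$ or $A$ is a multiple of $I$. In that case its limit is $d$.*

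*Proof.* If $d\ne0$, part (a) follows from Theorem 2.1(i). If $d=0$, then $Rx_n\to0$. A bounded subsequence of $\{x_n\}$ would then have a weak cluster point in $F(T)$, by the demiclosedness principle.

If $c=0$ or $A$ is a multiple of $I$, then $E=\{d\}$ and Theorem 2.1 applies. Otherwise choose $d\neq0$ that is not an eigenvector of $A$. Then $Qd\ne0$, so $E$ contains a nondegenerate segment. Take this segment as $\Omega$ in Theorem 2.2. $\square$

**COROLLARY 2.5.** *Under the same assumptions, let $K=\|\theta I+A\|\,\|(\theta I+A)^{-1}\|$. For every nonexpansive $T:H\to H$,*
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le\left(1+\Bigl(\frac{1+c}{1-c}\Bigr)^2\frac{(K-1)^2}{4K}\right)^{1/2}\inf_{x\in H}\|x-Tx\| .$$
*For each given $A,f,\gamma$ and control sequences, the constant is best possible.*

*Proof.* We may assume $d\ne0$. Put $\delta=\langle d,u\rangle/\|u\|<0$. By (1.2), every point of $D$ has norm at least $|\delta|$. The largest norm of a point of $E$ is attained at $d+2\rho Qd$, and its square is
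$$\delta^2+\Bigl(\frac{1+c}{1-c}\Bigr)^2\|Qd\|^2 .$$
Let $M=\theta I+A$, and let $m\le m'$ be the endpoints of its spectrum. From $(M-mI)(m'I-M)\ge0$ we get
$$(m+m')\langle Mu,u\rangle\ge\|Mu\|^2+mm'\|u\|^2\ge2\sqrt{mm'}\,\|Mu\|\,\|u\|,$$
which is a form of the Kantorovich inequality. Since $sd=-Mu$, it says that
$$\|Qd\|^2\le\frac{(K-1)^2}{4K}\,\delta^2 .\tag{2.12}$$
The estimate now follows from Theorem 2.1(iii).

If $K=1$, then (2.12) is an equality. If $K>1$, equality is approached by $u=\sqrt{m'}\,w+\sqrt m\,w'$, where $w$ and $w'$ are orthonormal approximate eigenvectors for $m$ and $m'$. Apply Theorem 2.2 with $d=-Mu/s$ and $\Omega=\{d+2\rho Qd\}$. The resulting $T$ has $\inf_x\|x-Tx\|=|\delta|$, so the constant cannot be lowered. $\square$

We close with two examples. The first shows both $\theta$ and $c$ in the limit. The second shows that $o(\|x\|^{1/2})$ in (H4) cannot be replaced by $O(\|x\|^{1/2})$.

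**EXAMPLE 2.6.** On $\mathbb R^2$ take the glide reflection $T(t,\zeta)=(t+1,-\zeta)$, with $f=0$ and $A=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Assume (H1) and (H2). Then $D=\{-1\}\times\mathbb R$ and $v=(-1,0)$, whereas $d=-(1,1/(2+\theta))$. Since $B(t,\zeta)=(-s,2b(1-c)\zeta)$, Theorem 2.1(ii) gives
$$x_n-Tx_n\to-\Bigl(1,\ \frac{1+c}{(1-c)(2+\theta)}\Bigr).$$

**EXAMPLE 2.7.** Let $W$ be the shift on $\ell^2(\mathbb Z)$, let $S=(I+W)/2$, and let $w$ be a standard basis vector. Then
$$\|S^nw\|^2=4^{-n}\binom{2n}{n}\sim(\pi n)^{-1/2},\qquad\|(I-W)S^nw\|^2=\frac2{n+1}\|S^nw\|^2 .\tag{2.13}$$
On $H=\mathbb R\oplus\ell^2(\mathbb Z)$ put $T(t,\zeta)=(t+1,W\zeta)$ and $f(t,\zeta)=(0,\varphi(t))$. Here $\varphi$ vanishes for $t\le0$ and interpolates linearly the values $\varphi(n/4)=\eta n^{3/4}S^{n+1}w$, $n\ge0$. By (2.13), consecutive values differ by $O(\eta)$, uniformly in $n$. So $f$ is a contraction for small $\eta>0$. Also $\|f(x)\|=O(\|x\|^{1/2})$ and $f_\infty=0$.

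Take $A=I$, $\gamma=1$, $\alpha_n=1/(n+2)$, $\beta_n=1/2$, $\gamma_n=1$ and $x_0=0$. Then (H1)–(H3) hold, $d=(-1,0)$ and $E=\{d\}$. By induction,
$$x_n=\Bigl(\frac n4,\ \frac{\eta}{n+1}\Bigl(\sum_{k<n}k^{3/4}\Bigr)S^nw\Bigr).$$
By (2.13), $\|x_n-Tx_n-d\|\to\frac47\sqrt2\,\pi^{-1/4}\eta>0$. Thus conclusions (ii) and (iii) of Theorem 2.1 fail.

## REFERENCES

[1] J. B. BAILLON, R. E. BRUCK, S. REICH, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. 4 (1978) 1–9.

[2] H. H. BAUSCHKE, P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H. H. BAUSCHKE, W. M. MOURSI, *On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings*, Found. Comput. Math. 20 (2020) 1653–1666.

[4] H. BREZIS, A. HARAUX, *Image d'une somme d'opérateurs monotones et applications*, Israel J. Math. 23 (1976) 165–186.

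[5] R. CAMPOY, C. LÓPEZ-PASTOR, D. TORREGROSA-BELÉN, *Graph splitting algorithms for inconsistent feasibility problems*, arXiv:2611.02825 (2026).

[6] E. KOHLBERG, A. NEYMAN, *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math. 38 (1981) 269–275.

[7] P.-L. LIONS, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A 284 (1977) 1357–1359.

[8] G. MARINO, H. K. XU, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 318 (2006) 43–52.

[9] J. PARK, E. K. RYU, *Accelerated infeasibility detection of constrained optimization and fixed-point iterations*, Proc. 40th International Conference on Machine Learning, PMLR 202, 2023.

[10] A. PAZY, *Asymptotic behavior of contractions in Hilbert space*, Israel J. Math. 9 (1971) 235–240.

[11] M. SHANG, X. QIN, Y. SU, *Strong convergence of Ishikawa iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Inequal. 1 (2007) 195–204.

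[12] H. K. XU, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002) 240–256.
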